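# Backoff with Few Course Corrections: Tight Trade-offs Between Updating and Energy under Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contention resolution, packets arrive over time at a slotted channel, and each must be sent in a slot of its own. A listening packet learns only whether a slot was silent, successful, or noisy. An adaptive (non-reactive) adversary injects packets and jams slots, at most $M$ times in total, and $M$ is unknown to the packets.

Bender, Fineman, Gilbert, Kuszmaul, and Young asked how often a packet must listen and update in order to obtain constant throughput. They showed that $O(\log^4 M)$ times is enough. We determine how often a packet must update its sending probability, an event we call a *correction*.

If sends are unrestricted, two corrections per packet suffice for constant throughput with high probability. With one correction, even an unjammed batch takes exponential time. If each packet may send $O(M^\alpha)$ times, for a fixed $0<\alpha<1$, the optimal number of corrections is $(1+o(1))\ln\ln M/\ln\frac1{1-\alpha}$. If energy must be polylogarithmic, it is $\Theta(\log M/\log\log M)$, and $O(\log^{3+\varepsilon}M)$ channel accesses per packet attain it. In all of our algorithms, feedback changes a packet's sending and listening probabilities only once.

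## 1. Introduction

Randomized backoff has been the standard way to share a communication channel since the early days of Ethernet [13]. The channel carries one packet per slot, and simultaneous transmissions destroy one another. Packets do not know how many competitors they have, so each one keeps revising the probability with which it sends. The aim is constant throughput: the time used should be proportional to the number of packets plus the number of slots lost to jamming. Let $M$ be a bound on this sum.

*Listening versus updating.* Bender, Fineman, Gilbert, Kuszmaul, and Young [3] ask how much of this feedback loop is needed. They compare a packet to a ship that must watch its surroundings and correct its course, the course being its sending probability. Their algorithm, Low-Sensing Backoff, has constant throughput against an adaptive jammer with $O(\log^4M)$ channel accesses per packet. Since it updates only when it accesses the channel, it makes $O(\log^4M)$ course corrections. Their work leaves open how many corrections are necessary.

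*Past work: many small corrections.* Jamming-resistant algorithms such as [1, 3, 9] move the sending probability by small multiplicative steps. Low-Sensing Backoff, for instance, needs $\Theta(\log^2 w)$ steps to lower it to $1/w$. There is a natural reason to keep adjusting. If packets settle permanently on probabilities that sum to $x$, the next success takes $e^{\Omega(x)}$ slots. A jammer can also hold back a large crowd of packets and then release it all at once.

*This paper.* We show that packets can nevertheless settle permanently. In our algorithm, Commit-Once, a packet samples the channel at a preset rate until it *commits*. It then stops listening and sends according to a preset schedule. Feedback affects its sending and listening probabilities only through the time at which it commits.

The schedule may be a single probability that never changes. A packet then makes at most two corrections in its life, and we prove that two is the minimum. To save energy during long jams, the schedule can instead lower the probability at predetermined ages. We prove that the resulting number of corrections is optimal, even among algorithms that listen in every slot.

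### 1.1. Model

We use the ternary-feedback model of [3]. Packets are identical and have private random coins. They can count their own age, but they have no global clock, no control messages, and no information about the input. Each slot proceeds as follows.

1. The adversary injects packets, and each new packet draws its initial state.
2. The adversary decides whether to jam the slot.
3. Using fresh coins, each packet sends, listens, or sleeps.
4. The slot is **silent** if it is unjammed and nobody sends, **successful** if it is unjammed and exactly one packet sends, and **noisy** otherwise. Listeners learn which case occurred. A successful sender leaves, and the other packets update their states, possibly at random.

An **adaptive** adversary sees all states and past coins, but no future coins. An **oblivious** adversary fixes its actions in advance. An adversary has **budget** $M$ if its injections plus jammed slots never exceed $M$. The algorithm does not know $M$.

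*Throughput.* A slot is **active** if some packet is present. An algorithm has **constant throughput** if, against every adversary with budget $M$, there are $O(M)$ active slots with high probability (w.h.p.). This means with probability at least $1-M^{-\gamma}$ for all large $M$, where $\gamma\ge1$ is any constant fixed before the algorithm's constants.

This definition also covers infinite streams. Cutting an adversary off when it exhausts a budget shows that, w.h.p. in $t$, there have been $\Omega(t)$ arrivals and jammed slots by the $t$-th active slot. That is the *implicit throughput* guarantee of [3, 5].

*Corrections.* Let $p_u(t)$ be the probability that packet $u$ sends in slot $t$, given its state just before step 3. The packet makes a **correction** whenever it is present in slots $t$ and $t+1$ and $p_u(t+1)\ne p_u(t)$. Every change counts, including a preplanned change and a change to or from zero.

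*Energy.* Let $E(M)\ge1$. An algorithm is **$E$-efficient** against a class of adversaries if there is a constant $A$ with the following property. For all large $M$ and every adversary in the class with budget $M$, with probability at least $1-1/M$, there are at most $AM$ active slots and no packet sends more than $E(M)$ times. Listening is unrestricted, which only strengthens our lower bounds. We write $\log$ for $\log_2$.

### 1.2. Main results

We begin with the case in which sends are unrestricted.

**Theorem 1.1 (Two corrections suffice).** *Fix $\varepsilon>0$. There is an algorithm in which no packet ever makes more than two corrections, with the following guarantee. Against every adaptive adversary with budget $M$, w.h.p. there are $O(M)$ active slots and every packet listens $O(\log^{3+\varepsilon}M)$ times.*

**Theorem 1.2 (One correction does not suffice).** *For every algorithm there is a $\beta>0$ such that the following holds for all large $N$. If $N$ packets arrive together and nothing is jammed, then with probability at least $1-2^{-\beta N}$, either some packet makes two corrections or there are at least $2^{\beta N}$ active slots.*

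The next two theorems give the price of limiting sends. For a constant $0<\alpha<1$, let
$$k_\alpha(M)=\frac{\ln\ln M}{\ln(1/(1-\alpha))}.$$

**Theorem 1.3 (Few corrections and few sends).** *Against adaptive adversaries, the throughput and listening guarantees of Theorem 1.1 can be achieved with either of the following bounds, which hold w.h.p. for all packets:*

- *(a) $O(\log^3M)$ sends and $O(\log M/\log\log M)$ corrections;*
- *(b) $O(M^\alpha)$ sends and $(1+o(1))k_\alpha(M)$ corrections.*

**Theorem 1.4 (Matching lower bounds).** *Consider an algorithm that is $E$-efficient against adaptive adversaries. There is an adaptive adversary with budget $M$ that injects one packet and, with probability $1-o(1)$, forces it to make:*

- *(a) $\Omega(\log M/\log\log M)$ corrections, if $E(M)=\operatorname{polylog}M$;*
- *(b) $(1-o(1))k_\alpha(M)$ corrections, if $E(M)=O(M^\alpha)$;*
- *(c) more than any prescribed constant number of corrections, if $E(M)=o(M)$.*

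Theorem 1.3(a) improves both the energy and the number of updates in [3] against adaptive adversaries. Theorem 1.4(c) shows that no sublinear bound on sends can be added to Theorem 1.1. For high-probability guarantees, the bound in Theorem 1.4(a) holds even if the jammer sees nothing.

**Theorem 1.5 (Lower bound, oblivious adversary).** *Consider an algorithm that is $\operatorname{polylog}(M)$-efficient against oblivious adversaries, and fix $\beta>0$. For all large $M$, there is a fixed set of fewer than $M$ jammed slots under which a lone packet makes $\Omega(\log M/\log\log M)$ corrections with probability at least $M^{-\beta}$.*

Theorems 1.1 and 1.3 are proved in Section 5.6, Theorem 1.2 in Section 5.7, and Theorems 1.4 and 1.5 in Section 5.8.

### 1.3. Reactive adversaries

A **reactive** adversary may jam a slot after seeing that someone sends in it. Low-Sensing Backoff keeps its throughput against such an adversary. Our upper bounds do not cover this case, and for energy-efficient algorithms that stop listening, the restriction is necessary.

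**Observation 1.6.** *Suppose that, under some fixed jamming pattern, a lone packet has positive probability of reaching a state from which it never listens again. If the algorithm has constant throughput against reactive adversaries, then it is not $o(M)$-efficient, even against oblivious adversaries.*

*Proof.* The packet is in such a state after some fixed slot $s$ with probability $\rho>0$. From then until it succeeds, its sends do not depend on the channel. A reactive adversary with budget $M$ can follow the pattern through slot $s$ and then block the next $M-s-1$ sends. So, for a constant $A$, the packet makes these sends by slot $AM$ with probability at least $\rho-o(1)$. Jamming every slot from $s+1$ to $AM$ produces the same sends with budget $O(M)$. ∎

## 2. Related Work

*Robustness.* Awerbuch, Richa, and Scheideler [1] use multiplicative updates to resist rate-limited jamming. Bender, Fineman, Gilbert, and Young [4] and Chang, Jin, and Pettie [9] obtain constant throughput under adversarial arrivals and unbounded jamming, with packets that listen essentially all the time. The closest work is [3], which makes listening polylogarithmic. We know of no earlier algorithm with constant throughput against adaptive jamming and $o(\log M)$ corrections per packet, and of no earlier lower bound on corrections. See [2] for a survey.

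*Energy efficiency.* With control messages and without jamming, Bender, Kopelowitz, Pettie, and Young [6] achieve $O(\log\log^*N)$ expected accesses and $O(1)$ expected sends per packet. An algorithm that can safely toss its sending coins early needs at most two corrections per send. This conversion is unsafe against an adaptive jammer, which would see each send coming. Moreover, a bound on expected sends says nothing about the worst-case count in Theorem 1.1.

*Protocols without feedback.* De Marco, Kowalski, and Stachowiak [10] show that protocols that never listen and do not know $N$ cannot have latency $o(N\log N/(\log\log N)^2)$ w.h.p. under adversarial arrivals. Cai et al. [8] obtain tight bounds for memoryless protocols of this kind. The single use of feedback in Commit-Once therefore cannot be removed.

*Techniques.* Waiting for a quiet channel goes back to carrier sensing [11], and [4] holds back newcomers with a busy signal. Sending with probability about $(\log a)/a$ at age $a$ appears in [10]. We borrow multiplicative increase from [1, 3, 9], but apply it to the probability of committing. Lower bounds that examine one packet at many time scales appear in [5, 8, 10], where the quantity bounded is the number of sends.

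## 3. Commit-Once Algorithm

The algorithm has constants $\delta\in(0,1]$, $c$, and $i_0$, and a fixed set $K$ of integers, called **checkpoints**, that are at least $i_0$. A packet's life is divided into **epochs** $i=i_0,i_0+1,\dots$, where epoch $i$ lasts $2^i$ slots. Epoch $i$ consists of $m_i$ **blocks** of $d_i=2^i/m_i$ slots each, where $m_i$ is the least power of two that is at least $i^{2+2\delta}$. Define
$$k_i=i^\delta,\qquad w_i=i^{2+\delta},\qquad r_i=\frac{ci}{2^i},\qquad q_{i,\ell}=\min\Big\{1,\ i^{-5}\big(1+1/w_i\big)^{\ell-1}\Big\}.$$

> **Commit-Once for packet $u$**
>
> **On arrival.** For each $i\ge i_0$, take **level** $L=i$ with probability $1/i^2$. With the remaining probability, take no level. The packet is now **waiting**.
>
> **While waiting in epoch $i$.**
> - If $u$ has a level $L\ge i$, send in each slot with probability $2^{-L}$. Otherwise, do not send.
> - Independently, **sample** each slot with probability $k_i/d_i$. A block is **good** if at least $k_i/2$ of its sampled slots are silent.
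> - At the end of the $\ell$-th good block of the epoch, **commit** with probability $q_{i,\ell}$.
>
> **After committing in epoch $i$.** Never listen again. In each later slot, if the current epoch is $j$, send with probability $r_h$, where $h=\max\big(\{i\}\cup(K\cap[i,j])\big)$.

**Figure 1.** The Commit-Once algorithm.

Sampling a slot means listening to it, unless the packet is sending, in which case it already knows that the slot is not silent. A commit made in epoch $i$ has **class** $i$. The block that ends with the commit is the packet's **final block**.

For large $i_0$, all sending probabilities are at most $1/2$, and three properties follow from the description.

- **(P1)** After a class-$i$ commit, a packet's sending probability never increases. In epoch $j$ it lies in $[r_j,r_i]$.
- **(P2)** While present, a packet of level $i$ sends with probability at least $2^{-i}$ through the end of epoch $i$, whether or not it has committed.
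- **(P3)** A packet that does not get beyond epoch $j$ makes at most $2+|K\cap[1,j]|$ corrections. One occurs when its level expires, one when it commits, and one at each checkpoint.

## 4. Technical Overview

### 4.1. Contention

The **contention** in slot $t$ is $C(t)=\sum_u p_u(t)$. Let $W(t)$ be the part contributed by committed packets. A slot is silent with probability at most $e^{-C(t)}$.

Each packet sends at most twice in expectation while waiting, so the danger lies in $W(t)$. When $K=\emptyset$, it falls only through successes, and at $W(t)\approx2x$ each success costs $e^{\Theta(x)}$ slots.

### 4.2. Controlling contention without backing off

If contention stays above $x$ throughout a block, the block is unlikely to be good. Most commits therefore have a slot $s$ with $C(s)<x$ in their final block. We must bound how many packets can commit on the strength of one such slot.

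Two mechanisms provide this bound. First, the levels make a crowd audible: if $C(s)<x$, then only $O(xi^22^i)$ packets are likely to be in epoch $i$. Second, apart from the starting value $i^{-5}$, a packet's next commit probability is a $1/w_i$ fraction of the sum of its earlier ones. Upcoming commits are thus a small fraction of recent commits. Recent commits are few, because each such packet has either used a slot to succeed or still contributes to $C(s)$.

As a result, class $i$ adds only $O(cx/i^{1+\delta})$ contention, and these terms sum to at most $x$. We call the packets that escape this argument *$x$-bad*. Whenever $W(t)\ge2x+1$, such packets must be present, and we charge the wasted slots to their successes. They are rare enough to be charged $e^{5x}$ each.

### 4.3. Proof organization

Section 5.1 collects probabilistic tools. Section 5.2 bounds the commits near a slot of low contention, and Section 5.3 counts bad packets. Section 5.4 deduces that few slots are non-silent. Section 5.5 shows that packets rarely outlast a mostly silent stretch, which gives constant throughput for every $K$. Section 5.6 chooses $K$. Sections 5.7 and 5.8 prove the lower bounds and do not depend on the algorithm.

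## 5. Analysis

### 5.1. Preliminaries

We use standard Chernoff bounds for adaptively chosen trials; see [12] for bounds of this type.

**Fact 5.1.** *Let indicators $X_1,X_2,\dots$ be revealed in order, and let $\pi_j$ be the probability that $X_j=1$ given everything revealed earlier. For $\lambda>0$:*

- *(a) except with probability $e^{-\lambda}$, every prefix satisfies $\sum X_j<2\sum\pi_j+\lambda$;*
- *(b) except with probability $e^{-\lambda}$, every prefix satisfies $\sum\pi_j<2\sum X_j+2\lambda$;*
- *(c) if always $\sum\pi_j\le\mu$, then $\Pr[\sum X_j\ge h]\le(e\mu/h)^h$ for $h>\mu$.*

*Proof.* The process $\exp\big(a\sum X_j-(e^a-1)\sum\pi_j\big)$ is a nonnegative supermartingale. Apply the maximal inequality with $a=1$, $a=-1$, and $a=\ln(h/\mu)$. ∎

*Conventions for Sections 5.1–5.6.* Set $\nu=2\gamma+2$ and $c=10\nu$. Choose $i_0$ sufficiently large in terms of $\gamma$ and $\delta$, and then an integer $A$ sufficiently large in terms of $i_0$. Let $T=AM$.

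Fix an adaptive adversary with budget $M$. By conditioning on its coins, we may assume it is deterministic. Delete the inactive slots and number the others $1,2,\dots$. If the execution ends, append empty slots. Let $\mathcal F_t$ be the history through the end of slot $t$, trivial for $t\le0$. Each w.h.p. statement below fails with probability $O(M^{-\gamma-1})$. Write $\|\xi\|_\nu=(\mathbb E|\xi|^\nu)^{1/\nu}$.

**Lemma 5.2 (Summing rare costs).**

- *(a) If $\xi_1,\dots,\xi_M\ge0$ are independent and $\|\xi_u\|_\nu\le1$, then w.h.p. $\sum_u\xi_u\le2M$.*
- *(b) For $i\ge i_0$ and $1\le t\le T$, let $\xi_{i,t}\ge0$ be $\mathcal F_t$-measurable with $\mathbb E[\xi_{i,t}^\nu\mid\mathcal F_{t-2^{i+3}}]\le4^{-i\nu}$. Then w.h.p. $\sum_{i,t}\xi_{i,t}\le2^{-i_0}T$.*

*Proof.* By Burkholder's inequality [7] and Minkowski's inequality, a sum of $n$ martingale differences, each of $\nu$-norm at most $\mu$, has $\nu$-norm $O_\nu(\mu\sqrt n)$. Part (a) follows by centering the variables and applying Markov's inequality to the $\nu$-th power.

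For (b), center $\xi_{i,t}$ by its mean given $\mathcal F_{t-2^{i+3}}$. These means sum to at most $T\sum_{i\ge i_0}4^{-i}\le2^{-i_0}T/2$. For each $i$, split the slots into residue classes modulo $2^{i+3}$. Within one residue class, the centered variables are martingale differences of norm at most $2\cdot4^{-i}$. The whole centered sum therefore has norm
$$\sum_i2^{i+3}\cdot O(4^{-i}\sqrt T)=O(\sqrt T).$$
It exceeds $2^{-i_0}T/2$ with probability $O(T^{-\nu/2})$. ∎

*Sampling tapes.* For each of the $M$ potential packets and each block of each epoch $i$, draw in advance a hidden **tape** of $d_i$ independent bits, each equal to $1$ with probability $k_i/d_i$. A waiting packet uses the $j$-th bit as its sampling coin in the $j$-th *silent* slot of the block. In other slots it uses fresh coins. Whether a slot is silent does not depend on that slot's sampling coins, so the distribution of the execution is unchanged. Unread bits are not part of $\mathcal F_t$.

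### 5.2. Commits near a slot of low contention

Let $Y_{i,s}$ be the number of class-$i$ commits whose final block contains slot $s$. These are the class-$i$ commits made in slots $s,\dots,s+d_i-1$. Define $y_i(z)=25z2^i/w_i$. For large $i_0$,
$$\sum_{i\ge i_0}r_i\,y_i(z)=25cz\sum_{i\ge i_0}i^{-1-\delta}\le z.\tag{1}$$

**Lemma 5.3 (Low contention permits few commits).** *For all $i\ge i_0$, $s\ge1$, and real $z\ge2$,*
$$\Pr\big[C(s)<z\text{ and }Y_{i,s}>y_i(z)\ \big|\ \mathcal F_{s-2^{i+1}}\big]\le\exp(-z2^{i/2}).$$

*Proof.* We apply Fact 5.1 three times, always to coins tossed after slot $s-2^{i+1}$. We show that if none of the three bounds fails and $C(s)<z$, then $Y_{i,s}\le y_i(z)$.

*The population.* Consider the $2^{i+1}-2^{i_0}$ slots ending with $s$. Let $n$ packets arrive in them, and let $G$ of these have level $i$. The ones present in slot $s$ are exactly the packets that are then in an epoch at most $i$. Fewer than $2^{i+1}$ of them have left.

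By (P2), each remaining level-$i$ packet adds at least $2^{-i}$ to $C(s)$. Hence $G\le(z+2)2^i\le2z2^i$. Fact 5.1(b), applied to the level draws with $\lambda=z2^i$, gives
$$n/i^2\le6z2^i.$$

*Recent commits.* Consider all class-$i$ commit coins tossed in slots $s-2^i,\dots,s-1$. Let $H$ be the sum of their probabilities, and let $Z$ be the number of resulting commits. At most $2^i$ of these $Z$ packets have left before slot $s$.

The others are in epoch $i$ or $i+1$, so by (P1) each adds at least $r_{i+1}\ge2^{-i}$ to $C(s)$. Thus $Z\le2z2^i$. Fact 5.1(b) with $\lambda=z2^i$ gives
$$H\le6z2^i.$$

*Upcoming commits.* Only a packet that is waiting in epoch $i$ during slot $s$ can toss a class-$i$ commit coin in slots $s,\dots,s+d_i-1$, and it tosses at most one. Its earlier commit probabilities were below $1$, so summing a geometric series gives
$$q_{i,\ell}\le i^{-5}+\frac1{w_i}\sum_{\ell'<\ell}q_{i,\ell'}.$$
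All of its earlier coins from this epoch are counted in $H$. Since $w_i\le i^3$, the upcoming coins have total probability at most
$$n/i^5+H/w_i\le12z2^i/w_i.$$
Fact 5.1(a) with $\lambda=z2^i/w_i$ now gives $Y_{i,s}\le y_i(z)$.

The total failure probability is at most $3\exp(-z2^i/w_i)\le\exp(-z2^{i/2})$. ∎

### 5.3. Bad packets

Let $x\ge6$ be an integer. For $t\ge d_i$, let $I=[t-d_i+1,t]$. This is the final block of every class-$i$ commit made in slot $t$. Call $(i,t)$ an **$x$-accident** if one of the following holds.

- **(A1)** For some $s\in I$ with $C(s)<x$, more than $y_i(x)$ class-$i$ commits occur in $[s,t]$.
- **(A2)** Every $s\in I$ has $C(s)\ge x$, and $I$ has at least $\max\{e^{-x/2}d_i,\ k_i/2\}$ silent slots.

A packet that makes a class-$i$ commit in slot $t$ is **$x$-bad** if $(i,t)$ satisfies (A1), or if contention is at least $x$ throughout its final block. Badness is determined at the time of the commit. Let $B_x$ be the number of $x$-bad packets that commit by slot $T$.

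**Lemma 5.4 (High committed contention requires bad packets).** *In every slot $t$, the committed packets that are not $x$-bad contribute at most $2x$ to $W(t)$.*

*Proof.* Let $s\le t$ be the last slot with $C(s)<x$. If there is none, every committed packet is $x$-bad. Otherwise, divide the committed packets present in slot $t$ into three groups.

Those that committed before slot $s$ contribute less than $x$, by (P1). Those whose final block starts after $s$ are $x$-bad. The rest have a final block containing $s$.

In the third group, consider the class-$i$ packets that are not $x$-bad, and let the last of them commit in slot $t'$. Since (A1) fails for $(i,t')$, there are at most $y_i(x)$ of them. Each contributes at most $r_i$. By (1), all classes together contribute at most $x$. ∎

**Lemma 5.5 (Bad packets are rare).** *W.h.p., $\sum_{x\ge6}e^{5x}B_x\le2M+2^{-i_0}T$.*

*Proof.* Call a tape of epoch $i$ **$x$-hot** if its first $\lfloor e^{-x/2}d_i\rfloor$ bits include at least $k_i/2$ ones.

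Suppose an $x$-bad packet commits at a pair $(i,t)$ that is not an $x$-accident. Then contention is at least $x$ throughout its final block. That block is good, so it has at least $k_i/2$ silent slots. Since (A2) fails, it has fewer than $e^{-x/2}d_i$ silent slots, and its tape must be $x$-hot. It therefore suffices to count packets with hot tapes and packets that commit in accidents.

*Hot tapes.* By Fact 5.1(c), a tape is $x$-hot with probability at most $(2e^{1-x/2})^{k_i/2}\le e^{-xk_i/10}$. Give packet $u$ the cost
$$\xi_u=\sum_{x\ge6}e^{5x}\,\mathbf 1[u\text{ has an }x\text{-hot tape}].$$
These costs are independent. Since $m_i$ is polynomial in $i$ and $k_i=i^\delta$, for large $i_0$ we have
$$\|\xi_u\|_\nu\le\sum_{x\ge6}\sum_{i\ge i_0}e^{5x}\big(m_ie^{-xk_i/10}\big)^{1/\nu}\le1.$$
By Lemma 5.2(a), these costs total at most $2M$ w.h.p.

*The probability of an accident.* Fix $(i,t)$ and condition on $\mathcal F_{t-2^{i+3}}$. By Lemma 5.3, (A1) has probability at most $d_i\exp(-x2^{i/2})$.

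For (A2), put $h=\max\{e^{-x/2}d_i,k_i/2\}$. A slot of contention at least $x$ is silent with probability at most $e^{-x}$. By Fact 5.1(c), (A2) has probability at most
$$(e\,d_ie^{-x}/h)^h\le e^{-xh/3}.$$
If $x\ge i$, use $h\ge k_i/2$. If $x<i$, use $h\ge e^{-i/2}d_i\ge ik_i$, which holds for large $i$ because $2>e^{1/2}$. Either way, $xh/3\ge(x+i)k_i/12$. Hence, for large $i_0$,
$$\Pr[(i,t)\text{ is an }x\text{-accident}]\le2e^{-(x+i)k_i/12}.\tag{2}$$

*The size of an accident.* Keep the same conditioning, and let $X$ be the number of class-$i$ commits in slot $t$. Suppose $X>z2^i$ for some $z\ge2$. Then $I$ contains a silent slot $s$, and $Y_{i,s}\ge X>y_i(z)$. Either $s$ is silent although $C(s)\ge z$, or the event in Lemma 5.3 occurs. A union bound over $s$ gives $\Pr[X>z2^i]\le2d_ie^{-z}$. Therefore $\|X\|_{2\nu}=O_\nu(4^i)$.

Define
$$\xi_{i,t}=X\sum_{x\ge6}e^{5x}\,\mathbf 1[(i,t)\text{ is an }x\text{-accident}],$$
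with $\xi_{i,t}=0$ for $t<d_i$. By (2) and the Cauchy–Schwarz inequality,
$$\|\xi_{i,t}\|_\nu\le O_\nu(4^i)\sum_{x\ge6}e^{5x}e^{-(x+i)k_i/(24\nu)}\le4^{-i}$$
for large $i_0$. By Lemma 5.2(b), these costs total at most $2^{-i_0}T$ w.h.p. ∎

### 5.4. Counting non-silent slots

**Lemma 5.6 (Few slots are non-silent).** *W.h.p., at most $e^{30}M+2^{1-i_0}T$ of the first $T$ slots are non-silent.*

*Proof.* At most $M$ slots are jammed or successful. While a packet waits, its sending probabilities sum to at most $2$. By Fact 5.1(a), waiting packets make at most $5M$ sends in total, w.h.p.

It remains to count collisions in **clean** slots, meaning unjammed slots in which no waiting packet sends. In each slot, reveal the waiting packets' coins first. Recall that $1-p\ge e^{-2p}$ for $p\le1/2$. So in a clean slot $t$, a set of committed packets with total sending probability $\rho$ produces a success with probability at least $\rho e^{-2W(t)}$.

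*Clean slots with $W(t)<13$.* A success has probability at least $e^{-26}W(t)$, and there are at most $M$ successes. By Fact 5.1(b), the sum of $W(t)$ over these slots is at most $4e^{26}M$ w.h.p. A collision has probability at most $W(t)$. By Fact 5.1(a), these slots contain at most $(8e^{26}+1)M$ collisions w.h.p.

*Clean slots with $W(t)\ge13$.* For $x\ge6$, let $Q_x$ be the number of clean slots with $2x+1\le W(t)<2x+3$. In such a slot, Lemma 5.4 shows that the $x$-bad packets have total sending probability at least $1$. One of them therefore succeeds with probability at least $e^{-4x-6}$.

If $e^{5x}>T$, then Lemma 5.5 gives $B_x=0$, and hence $Q_x=0$. For each remaining $x$, Fact 5.1(b) with $\lambda=\ln^2T$ gives
$$Q_x\le e^{4x+6}(2B_x+2\ln^2T).$$
Since $4x+6\le5x$, Lemma 5.5 yields
$$\sum_xQ_x\le4M+2^{1-i_0}T+O(T^{4/5}\ln^2T).$$
The last term is $o(M)$. Adding the bounds proves the lemma. ∎

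### 5.5. From silence to throughput

A packet can waste a mostly silent stretch in two ways: it may fail to notice the silence, or it may fail to send during it.

For the first way, call a tape of epoch $j$ **cold** if its first $3d_j/4$ bits include fewer than $k_j/2$ ones. Call a packet's epoch $j$ cold if at least $m_j/4$ of its tapes are cold.

For the second way, call $(j,t)$ a **stall** if at least half of the slots in $[t-2^j+1,t]$ are silent, and some packet

- has this interval as its epoch $j$,
- committed before the interval, and
- is still present after it.

**Lemma 5.7 (Silence is rarely wasted).** *W.h.p., the cold epochs of all packets have total length at most $2M$, and the sum of $2^j$ over stalls $(j,t)$ with $t\le T$ is at most $2^{-i_0}T$.*

*Proof.* By a Chernoff bound, a tape is cold with probability at most $e^{-k_j/24}\le2^{-8}$. An epoch is thus cold with probability at most $2^{m_j}2^{-2m_j}\le2^{-j^2}$. The total length of one packet's cold epochs has $\nu$-norm at most $\sum_{j\ge i_0}2^{j-j^2/\nu}\le1$. Lemma 5.2(a) gives the first claim.

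For the second claim, condition on $\mathcal F_{t-2^j}$. This determines the set $V$ of committed packets that are about to begin epoch $j$. Each sends with probability at least $r_j$ in every slot of the interval in which it is present.

Suppose $|V|\le4^j$. For $u\in V$, call a slot an *opening* if it is unjammed and no other packet sends. Reveal $u$'s coin last in each slot. To cause a stall, $u$ must decline its first $2^{j-1}$ openings in the interval, which has probability at most $e^{-cj/2}$. A stall therefore has probability at most $4^je^{-cj/2}$.

Suppose instead that $|V|>4^j$. At most $2^j$ members of $V$ leave during the interval, so contention stays at least $(4^j-2^j)r_j\ge2^j$. The probability of any silent slot is at most $2^j\exp(-2^j)$.

Since $c=10\nu$, both bounds are at most $8^{-j\nu}$. Apply Lemma 5.2(b) to $\xi_{j,t}=2^j\,\mathbf 1[(j,t)\text{ is a stall}]$. ∎

**Theorem 5.8 (Constant throughput).** *For every checkpoint set $K$ and every adaptive adversary with budget $M$, Commit-Once has fewer than $T=AM$ active slots w.h.p.*

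*Proof.* Assume the conclusions of Lemmas 5.6 and 5.7, and suppose that slots $1,\dots,T$ are all active. Call a completed epoch **busy** if more than $1/8$ of its slots are non-silent. For each slot $t\le T$, choose a packet $u$ that is present, and let $j$ be its current epoch.

**Case 1: $j\le i_0+1$.** There are at most $3\cdot2^{i_0}M$ such slots. In the other cases, $u$ has completed epochs $j-2$ and $j-1$.

**Case 2: epoch $j-2$ or $j-1$ is busy.** The interval from the start of epoch $j-2$ through $t$ has at most $7\cdot2^{j-2}$ slots, so at least a $1/56$ fraction of it is non-silent. Any finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence the number of slots in this case is at most $112$ times the number of non-silent slots.

**Case 3: epoch $j-2$ is cold.** Epoch $j$ is four times as long as epoch $j-2$, so there are at most $8M$ such slots.

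**Case 4: none of the above.** Put $i=j-2$. Since epoch $i$ is not busy, at least half of its blocks have at least $3d_i/4$ silent slots. Since it is not cold, at least $m_i/4$ of those blocks have a tape that is not cold. Each of these blocks is good if $u$ is still waiting.

Because $m_i/w_i\ge i^\delta$, we have $q_{i,m_i/4}=1$ for large $i_0$. So $u$ commits by the end of epoch $i$. It then survives epoch $j-1$, which is not busy, and this is a stall. Slot $t$ is among the $2^j$ slots following that stall. There are thus at most $2^{1-i_0}T$ slots in this case.

Adding the four cases gives
$$T\le\big(3\cdot2^{i_0}+112e^{30}+8\big)M+226\cdot2^{-i_0}T.$$
This is false when $i_0\ge9$ and $A$ is large enough. ∎

### 5.6. Channel-access and correction bounds

*Proof of Theorems 1.1 and 1.3.* Take $\delta=\min\{1,\varepsilon/3\}$. By Theorem 5.8, w.h.p. no packet gets beyond epoch $n=\lfloor\log T\rfloor+1=\log M+O(1)$.

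Through epoch $n$, a packet's sampling probabilities sum to at most
$$\sum_{i\le n}m_ik_i=O(n^{3+3\delta}).$$
Let $\kappa(j)$ be the largest element of $K\cup\{i_0\}$ that is at most $j$. In epoch $j$, a committed packet sends with probability at most $cj/2^{\kappa(j)}$. A packet's sending probabilities through epoch $n$ therefore sum to at most
$$2+\sum_{j=i_0}^ncj\,2^{j-\kappa(j)}.\tag{3}$$
Apply Fact 5.1(a) with $\lambda=\ln^2M$ and take a union bound over packets. W.h.p., each packet's numbers of listens and sends are at most twice the respective sums plus $\ln^2M$. This proves the listening bound. It remains to choose $K$ and apply (P3).

*Two corrections.* Take $K=\emptyset$.

*Polylogarithmic energy.* Take checkpoints $j_0=i_0$ and $j_{\ell+1}=j_\ell+\lceil\log j_\ell\rceil$. Then $j-\kappa(j)\le\log j$, so (3) is $O(n^3)$. There are $O(n/\log n)$ checkpoints up to $n$.

*Polynomial energy.* Take $j_0=i_0$, and let $j_{\ell+1}$ be the largest integer $j$ with $(1-\alpha)j+\log j\le j_\ell$. For $i_0$ large in terms of $\alpha$, this sequence increases and $j_{\ell+1}/j_\ell\to1/(1-\alpha)$. There are thus $(1+o(1))k_\alpha(M)$ checkpoints up to $n$. Also $j-\kappa(j)\le\alpha j-\log j$, so (3) is $O(2^{\alpha n})=O(M^\alpha)$. ∎

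### 5.7. Lower bound for one correction

The idea is that the first few slots of a very large batch have essentially deterministic feedback.

*Proof of Theorem 1.2.* Define a feedback sequence $\sigma_1,\sigma_2,\dots$ inductively. A *model packet* runs the algorithm, fails whenever it sends, and hears $\sigma_t$ if it listens in slot $t$. Let $\sigma_t$ be noisy if a model packet has positive probability of sending in slot $t$, and silent otherwise. This probability depends only on $\sigma_1,\dots,\sigma_{t-1}$.

Couple the batch with $N$ independent model packets. The two systems agree as long as every slot that is noisy in $\sigma$ has at least two senders. For any fixed $s$, they therefore agree through slot $s$ with probability $1-2^{-\Omega(N)}$.

**Case 1: a model packet has positive probability of making a correction.** Then there are a slot $s$ and a constant $\rho>0$ such that one of the following events has probability at least $\rho$:

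- the packet corrects to probability $0$ after slot $s$;
- the packet corrects to a probability of at least $\rho$ after slot $s$.

With probability $1-2^{-\Omega(N)}$, this event occurs for at least $\rho N/2$ real packets. In the first alternative, these packets never leave unless they correct again. In the second, while they are all present and none has corrected again, each slot has fewer than two senders with probability $2^{-\Omega(N)}$. A union bound over $2^{\beta N}$ slots proves the claim for small $\beta$.

**Case 2: a model packet almost surely never corrects.** If its initial probability is almost surely $0$, no packet in the batch ever sends. Otherwise, that probability is at least $\rho$ with probability at least $\rho$, for some $\rho>0$. In any given slot, the model packets then send independently with probability at least $\rho^2$. With probability $1-2^{-\Omega(N)}$, all of the first $2^{\beta N}$ slots are collisions in both systems. ∎

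### 5.8. Lower bounds for energy-efficient algorithms

Throughout this section, one packet arrives in slot 1, and $p(t)$ is its sending probability. Let $A$ be the constant in the definition of $E$-efficiency, taken to be a positive integer. Throughput forces the packet to use a probability of roughly $1/m$ or more near age $m$. The energy bound then forces it to abandon that probability.

**Lemma 5.9 (One correction per scale).** *Consider an algorithm that is $E$-efficient against adaptive adversaries. Let $M_0<\dots<M_k$ be integers with*
$$M_{j+1}\ge M_j\,(\ln M_j)^3\,E(M_{j+1})\qquad(0\le j<k).$$
*Some adaptive adversary with budget $M_k$ forces $k$ corrections with probability $1-O(1/\ln M_0)$.*

*Proof.* We may assume $M_0$ is large. Let $\theta(t)=1/(t\ln^2t)$. The adversary jams slot $t<M_k$ exactly when $t\le\sqrt{M_0}$ or $p(t)>\theta(t)$. The packet succeeds before slot $M_k$ with probability at most
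$$\sum_{t>\sqrt{M_0}}\theta(t)=O(1/\ln M_0).$$

Fix $j<k$, and write $m=M_j$ and $m'=M_{j+1}$. We bound the probability that the packet survives to slot $M_k$ and $p$ is constant on $[m,m'-1]$.

Suppose that the packet is present in slot $Am+1$ and fewer than $m$ of the first $Am$ slots are jammed. Then the same adversary, cut off at budget $m$, obtains more than $Am$ active slots. This has probability at most $1/m$. Outside this event, survival implies that some slot $t\in[m,Am]$ is jammed, so $p(t)>\theta(Am)$. If $p$ is also constant on $[m,m'-1]$, then
$$\sum_{t<m'}p(t)\ge\frac{m'}2\,\theta(Am)\ge\frac{E(m')\ln m}{8A}.\tag{4}$$

On the other hand, cutting the adversary off at budget $m'$ changes nothing before slot $m'$. So the packet sends at most $E(m')$ times before that slot, except with probability $1/m'$. Fact 5.1(b) with $\lambda=(\ln m)/(32A)$ then gives
$$\sum_{t<m'}p(t)<2E(m')+\frac{\ln m}{16A},$$
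which contradicts (4) for large $m$.

The probability in question is therefore at most $2/m+m^{-1/(32A)}$. The $M_j$ at least double, so these bounds sum to $O(1/\ln M_0)$. Outside the exceptional events, each of the $k$ disjoint intervals contains a correction. ∎

*Proof of Theorem 1.4.* For (a) and (b), build the sequence downward from $M_k=M$, stopping just before it falls below $\ln M$.

If $E(M)\le\ln^bM$, take $M_j=\lfloor M_{j+1}/\ln^{b+3}M\rfloor$. This gives $k=\Omega(\log M/\log\log M)$.

If $E(M)=O(M^\alpha)$, take $M_j=\lfloor M_{j+1}^{1-\alpha}/\ln^4M_{j+1}\rfloor$. Each step multiplies $\ln M_j$ by $1-\alpha-o(1)$, and $\ln M_0=\Theta(\ln\ln M)$. Hence $k=(1-o(1))k_\alpha(M)$.

For (c), note that $M/E(M)\to\infty$. Thus, for any fixed $k$ and any $M_0$, a suitable sequence ending at $M$ exists for all large $M$. ∎

*Removing adaptivity.* An oblivious jammer cannot see when the packet starts to send. We let it launch random bursts of jamming at every scale. It then has a $1/\operatorname{polylog}M$ chance of answering each correction with a suitable burst.

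*Proof of Theorem 1.5.* We may assume $E(M)=\ln^bM$ with $b\ge1$, and $\beta\le1/4$. Put
$$R=\lceil\ln^{b+3}M\rceil,\qquad k=\Big\lfloor\frac{\beta\log M}{4\log R}\Big\rfloor.$$
Only slots before $M$ are jammed or considered.

*Two jammers.* The oblivious jammer $\mathcal O$ has an independent coin for each pair $(t,\ell)$, where $\ell\ge1$ is a power of two dividing $t$. The coin is tossed in slot $t$ and shows heads with probability $R^{-2}$. On heads, $\mathcal O$ jams the **burst** $[t,t+R\ell)$.

For $p>0$, let $\ell(p)$ be the largest power of two that is at most $\max\{1,1/(p\ln^2M)\}$. Then
$$(\ell(p)-1)\,p\le\frac1{\ln^2M}\qquad\text{and}\qquad\ell(p)\,p\ge\frac1{2\ln^2M}.\tag{5}$$

The auxiliary jammer $\mathcal O'$ acts like $\mathcal O$, except that it **forces** coin $(t,\ell(p(t)))$ to be heads when all of the following hold:

- the packet is present, $p(t)>0$, and $\ell(p(t))$ divides $t$;
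- slot $t$ lies in no earlier forced burst;
- fewer than $k$ coins have been forced.

For any fixed choice of the packet's randomness, each sequence of coin outcomes is at most $R^{2k}\le M^{\beta/2}$ times as likely under $\mathcal O'$ as under $\mathcal O$. Hence, for every event $\mathcal E$,
$$\Pr\nolimits_{\mathcal O'}[\mathcal E]\le M^{\beta/2}\Pr\nolimits_{\mathcal O}[\mathcal E].\tag{6}$$

*Typical behavior under $\mathcal O'$.* Let $m$ range over the powers of two with $\sqrt M\le m<M/A$. There are at least $\frac13\log M$ of them. Under $\mathcal O'$, the following all hold with probability $1-o(1)$.

1. The packet sends at most $E(M)$ times.
2. For each $m$, if the packet is present in slot $Am+1$, then at least $m$ of the first $Am$ slots are jammed.
3. The packet's sending probabilities sum to less than $R/(2\ln^2M)$.
4. For each $m$, unforced bursts cover at most $m/2$ of the first $Am$ slots.

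To see this, apply efficiency to each pattern that $\mathcal O$ can produce, and to its restrictions to the first $Am$ slots. Items 1 and 2 fail under $\mathcal O$ with probability $O(M^{-1/2})$, and (6) transfers them to $\mathcal O'$. Item 3 follows from item 1 and Fact 5.1(b) with $\lambda=\ln\ln M$. For item 4, the expected number of covered slots is $O(m\log M/R)$, so Markov's inequality and a union bound over $m$ suffice.

*A packet with few corrections survives.* A **run** is a maximal interval on which $p$ is constant. Suppose items 1–4 hold and the packet makes fewer than $k$ corrections, so there are at most $k$ runs.

By (5) and item 3, no run contains the whole of a burst that it forces. Each run therefore forces at most one burst, and the limit of $k$ never prevents a forcing.

An earlier forced burst can cover only an initial part of a run. After that part, a run of probability $p>0$ has at most $\ell(p)-1$ unjammed slots before it forces a burst, and that burst covers the rest of the run. By (5), the sum of $p(t)$ over all unjammed slots is at most $k/\ln^2M$.

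The probability that the packet succeeds while this running sum is at most $k/\ln^2M$ is itself at most $k/\ln^2M=o(1)$. Excluding this event, the packet is present in slot $M$.

*Survival requires many bursts.* By items 2 and 4, forced bursts cover at least $m/2$ of the first $Am$ slots, for every $m$. Some forced burst therefore meets $[m/2,Am]$. A burst that starts at $t$ lies in $[t,(R+1)t]$, so it meets this range for at most $2\log R$ values of $m$. It follows that $2k\log R\ge\frac13\log M$, contrary to the choice of $k$.

Thus, under $\mathcal O'$, the packet makes at least $k$ corrections with probability $1-o(1)$. By (6), it does so under $\mathcal O$ with probability at least $M^{-\beta}$. Some fixed outcome of the coins of $\mathcal O$ achieves this probability. ∎

## 6. Conclusion and Future Work

Against an adaptive jammer, constant throughput needs only one feedback-dependent decision and two corrections per packet. Further corrections are needed only to save energy. For polylogarithmic energy, the $O(\log^4M)$ updates of [3] can be reduced to $O(\log M/\log\log M)$ and no further.

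Several questions remain. We have not determined the leading constant for polylogarithmic energy, or the least amount of listening that is compatible with two corrections. We also do not know whether two corrections suffice against a reactive adversary when sends are unrestricted. Finally, the throughput constant in our proof is very small, and it would be useful to know how large it can be made with a single decision per packet.

## References

[1] B. Awerbuch, A. Richa, and C. Scheideler. A jamming-resistant MAC protocol for single-hop wireless networks. PODC, 2008.

[2] I. Banicescu, T. Chakraborty, S. Gilbert, and M. Young. A survey on adversarial contention resolution. arXiv:2403.03876.

[3] M. A. Bender, J. T. Fineman, S. Gilbert, J. Kuszmaul, and M. Young. Fully energy-efficient randomized backoff: Slow feedback loops yield fast contention resolution. PODC, 2024. arXiv:2302.07751.

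[4] M. A. Bender, J. T. Fineman, S. Gilbert, and M. Young. Scaling exponential backoff: Constant throughput, polylogarithmic channel-access attempts, and robustness. J. ACM 66(1), 2019.

[5] M. A. Bender, T. Kopelowitz, W. Kuszmaul, and S. Pettie. Contention resolution without collision detection. STOC, 2020.

[6] M. A. Bender, T. Kopelowitz, S. Pettie, and M. Young. Contention resolution with constant throughput and log-logstar channel accesses. SIAM J. Comput. 47(5), 2018.

[7] D. L. Burkholder. Distribution function inequalities for martingales. Ann. Probab. 1(1), 1973.

[8] Z. Cai, K. Chen, S. Du, T. Kopelowitz, S. Pettie, and B. Plosk. Contention resolution, with and without a global clock. arXiv:2602.12070.

[9] Y.-J. Chang, W. Jin, and S. Pettie. Simple contention resolution via multiplicative weight updates. SOSA, 2019.

[10] G. De Marco, D. R. Kowalski, and G. Stachowiak. Time and energy efficient contention resolution in asynchronous shared channels. arXiv:2209.14140.

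[11] L. Kleinrock and F. A. Tobagi. Packet switching in radio channels: Part I. IEEE Trans. Commun. 23(12), 1975.

[12] W. Kuszmaul and Q. Qi. The multiplicative version of Azuma's inequality, with an application to contention analysis. arXiv preprint, 2021.

[13] R. M. Metcalfe and D. R. Boggs. Ethernet: Distributed packet switching for local computer networks. Commun. ACM 19(7), 1976.
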